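# A Short Proof of Global Convergence for Policy Gradient in Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-Loop Robust Policy Gradient (DRPG) solves robust Markov decision processes (RMDPs) by projected gradient steps against approximately worst-case transition kernels. Wang, Ho and Petrik stated that it finds an $\epsilon$-optimal policy in $\mathcal O(\epsilon^{-4})$ iterations. That statement is now known to fail for general compact ambiguity sets, and the existing repair leaves the $s$-rectangular case open. This paper proves it, with the original iteration bound, for every compact $s$-rectangular set. The proof consists of two short lemmas and one telescoping sum, and it uses no subdifferentials or stationary points. It extends to the ambiguity sets covered by the existing repair. For rectangular sets, the same lemmas also give the tight rate $\mathcal O(\epsilon^{-2})$.

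## 1. Introduction

An RMDP models sequential decisions when the transition kernel is only known to lie in an *ambiguity set*, and it evaluates each policy against the worst kernel in that set (Iyengar, 2005; Nilim & El Ghaoui, 2005). The set is *$s$-rectangular* if nature can choose the transitions out of each state separately (Wiesemann et al., 2013). Even then, the worst-case cost is in general neither convex nor differentiable in the policy.

Wang et al. (2023) proposed DRPG for $s$-rectangular RMDPs. Their main result, Theorem 3.3, is a global convergence guarantee, which they state for all compact ambiguity sets. Kitamura et al. (2026) showed that this generality is false, so every proof needs a structural assumption. They recovered the $\mathcal O(\epsilon^{-4})$ rate, with exact subgradients, when each policy has a unique worst-case kernel or a robust action-value function. They list both the $s$-rectangular case and the tightness of the rate as open.

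Our first contribution is a short, self-contained proof of the theorem for all compact $s$-rectangular sets, convex or not. We keep the original step sizes, inner-loop tolerances and iteration bound. The key observation is that mixing a policy with its robust greedy policy improves its worst-case cost by a fixed fraction of the optimality gap. This holds for a step of finite length, with no remainder term, so the improved policy can be inserted directly into a potential function.

Our second contribution is an $\mathcal O(\epsilon^{-2})$ bound for the same algorithm, with an example showing that the exponent is tight. The first result does not depend on this one.

Earlier analyses pass through approximate stationarity (Wang et al., 2023; Li et al., 2023; Kitamura et al., 2026), as do related ones for stochastic games and single-loop methods (Daskalakis et al., 2020; Lin et al., 2024). The closest is that of Kitamura et al. It describes the subdifferential by Danskin's theorem and proves gradient dominance for convex combinations of worst-case gradients. It then differentiates the Moreau envelope, bounds the envelope's gradient along the iterates, and transfers near-optimality from a proximal point back to an iterate. Our proof needs none of these five steps. Its only outside ingredients are compactness, the contraction principle and the nonexpansiveness of projections. Wang et al. (2024) state faster rates for a different algorithm, mirror descent with growing step sizes.

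Several of our ideas come from earlier work. Mixing with a greedy policy is the conservative policy iteration step of Kakade & Langford (2002). The Moreau envelope as a potential is due to Davis & Drusvyatskiy (2019). Fatkhullin et al. (2024) bound that envelope by an explicit nearby point, which they obtain from a hidden convex reformulation. Section 4 uses the policy switching of Chang et al. (2004).

Section 2 fixes the setting, Section 3 presents the main theorem, and Section 4 sharpens its rate. Section 5 gives examples that mark the limits of these results. All proofs are in the appendices, and Appendix A contains the whole proof of the main theorem.

**Notation:** $\Delta^n$ is the probability simplex in $\mathbb R^n$, and $\|\cdot\|$ is the Euclidean norm. Inequalities, maxima and minima of vectors are componentwise.

## 2. Notation and Setting

There are $S$ states and $A\ge2$ actions, the case $A=1$ being trivial. The costs are $c_{sas'}\in[0,1]$, the discount factor is $\gamma\in(0,1)$, and the initial distribution $\rho$ has $\rho_{\min}:=\min_s\rho_s>0$. Policies lie in $\Pi=(\Delta^A)^S$, whose squared diameter is $2S$. Kernels lie in a nonempty compact set $\mathcal P\subseteq(\Delta^S)^{S\times A}$.

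A policy $\pi$ and a kernel $p$ define a transition matrix and a Bellman operator,
$$
P^{\pi,p}_{ss'}=\sum_a\pi_{sa}p_{sas'},\qquad (\mathcal T_{\pi,p}u)_s=\sum_a\pi_{sa}\,p_{sa}^\top(c_{sa}+\gamma u).
$$
The value function $v^{\pi,p}$ is the fixed point of $\mathcal T_{\pi,p}$, and the action values are $q^{\pi,p}_{sa}=p_{sa}^\top(c_{sa}+\gamma v^{\pi,p})$. Both have entries in $[0,1/(1-\gamma)]$. The expected cost, the robust cost and the optimality gap are
$$
J(\pi,p)=\rho^\top v^{\pi,p},\qquad \Phi(\pi)=\max_{p\in\mathcal P}J(\pi,p),\qquad F(\pi)=\Phi(\pi)-\Phi(\pi^\star),
$$
where $\pi^\star$ minimizes the continuous function $\Phi$ over $\Pi$.

The matrix $(I-\gamma P^{\pi,p})^{-1}=\sum_{k\ge0}(\gamma P^{\pi,p})^k$ is nonnegative and has row sums $1/(1-\gamma)$. Let $(w^{\pi,p})^\top=\rho^\top(I-\gamma P^{\pi,p})^{-1}$, so that $d^{\pi,p}=(1-\gamma)w^{\pi,p}$ is the occupancy measure. The distribution mismatch coefficient is $D=\sup_{\pi,p}\|d^{\pi,p}/\rho\|_\infty\ge1$. With $\kappa:=D/(1-\gamma)$, we have
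$$
\rho\le w^{\pi,p}\le\kappa\rho,\qquad \|w^{\pi,p}\|_1=\frac1{1-\gamma}.\tag{1}
$$
For every $u\in\mathbb R^S$, subtracting the fixed-point equation gives
$$
u-\mathcal T_{\pi,p}u=(I-\gamma P^{\pi,p})(u-v^{\pi,p}),\tag{2}
$$
and hence
$$
\rho^\top u-J(\pi,p)=(w^{\pi,p})^\top(u-\mathcal T_{\pi,p}u).\tag{3}
$$
Differentiating the fixed-point equation in $\pi_{sa}$ gives $(I-\gamma P^{\pi,p})\,\partial v^{\pi,p}/\partial\pi_{sa}=q^{\pi,p}_{sa}e_s$, where $e_s$ is a unit vector. Therefore
$$
\frac{\partial J(\pi,p)}{\partial\pi_{sa}}=w^{\pi,p}_sq^{\pi,p}_{sa},\qquad \|\nabla_\pi J(\pi,p)\|\le L:=\frac{\sqrt A}{(1-\gamma)^2}.\tag{4}
$$

We use rectangularity only through the following property, a form of the simultaneous solvability studied by Grand-Clément et al. (2024).

**Assumption 2.1 (Rectangularity).** For all $\pi\in\Pi$ and $u\in\mathbb R^S$, a single kernel attains every component of $\mathcal T_\pi u:=\max_{p\in\mathcal P}\mathcal T_{\pi,p}u$.

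Every compact $s$-rectangular set $\mathcal P=\prod_s\mathcal P_s$ satisfies the assumption, because $(\mathcal T_{\pi,p}u)_s$ depends on $p$ only through $p_s$. This includes the $(s,a)$-rectangular sets.

The operator $\mathcal T_\pi$ is a $\gamma$-contraction in the maximum norm. Its fixed point $v^\pi$ satisfies $\mathcal T_{\pi,p}v^\pi\le v^\pi$ for every $p$, and Assumption 2.1 gives equality for some $p$. By (2),
$$
v^{\pi,p}\le v^\pi\ \text{ for all }p\in\mathcal P,\qquad \Phi(\pi)=\rho^\top v^\pi.\tag{5}
$$

## 3. Analyzing the Outer Loop

We recall the algorithm in Section 3.1 and state its guarantee in Section 3.2. As in the original theorem, the inner loop is an oracle.

### 3.1 Double-Loop Robust Policy Gradient

> **Algorithm 1 (DRPG)**
>
> **Input:** a policy $\pi_0$, an iteration count $T$, a step size $\alpha>0$, and tolerances $\epsilon_t\ge0$ with $\epsilon_{t+1}\le\gamma\epsilon_t$.
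>
> **For** $t=0,\dots,T-1$:
> 1. Choose any $p_t\in\mathcal P$ with $J(\pi_t,p_t)\ge\Phi(\pi_t)-\epsilon_t$.
> 2. Set $g_t=\nabla_\pi J(\pi_t,p_t)$ and $\pi_{t+1}=\operatorname{Proj}_\Pi(\pi_t-\alpha g_t)$.
>
> **Output:** the iterate $\pi_{t^\star}$ that minimizes $J(\pi_t,p_t)+\epsilon_t$ over $t<T$.

The iterates are exactly those of Wang et al. (2023), whose argument ends with a bound on the best iterate. To identify a good iterate from the computed values, we have added $\epsilon_t$ in the output rule. Since $\Phi(\pi_t)\le J(\pi_t,p_t)+\epsilon_t\le\Phi(\pi_t)+\epsilon_t$, the rule ensures
$$
F(\pi_{t^\star})\le\min_{t<T}\,\{F(\pi_t)+\epsilon_t\}.\tag{6}
$$
Example 5.2 shows that the added term cannot be dropped when $\epsilon_0$ is large. We write $\bar\epsilon=\frac1T\sum_{t<T}\epsilon_t$.

### 3.2 Convergence Analysis

The first lemma bounds the linearization error for a fixed kernel. Its constant $\ell:=2\gamma A/(1-\gamma)^3$ is the smoothness constant of Agarwal et al. (2021), which we obtain without second derivatives.

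**Lemma 3.1 (Linearization).** *For all $\pi,y\in\Pi$ and $p\in\mathcal P$, the vector $u=v^{\pi,p}-v^{y,p}$ satisfies*
$$
\big|\langle\nabla_\pi J(\pi,p),\pi-y\rangle-\rho^\top u\big|\le\frac{\gamma\sqrt A}{1-\gamma}\,\|\pi-y\|\,\|u\|_\infty\le\frac\ell2\|\pi-y\|^2.
$$

The second lemma takes the place of gradient dominance. It is the only step of the main proof that uses rectangularity.

**Lemma 3.2 (Nearby improvement).** *Under Assumption 2.1, for every $\pi\in\Pi$ and $\theta\in[0,1/\kappa]$ there is $y\in\Pi$ with*
$$
F(y)\le(1-\theta)F(\pi),\qquad \|y-\pi\|^2\le2S\kappa^2\theta^2.
$$

Together, the two lemmas give the main theorem.

**Theorem 3.3 (Global convergence of DRPG).** *Let Assumption 2.1 hold, and let $\epsilon,\delta>0$. Run Algorithm 1 with $\alpha=\delta/\sqrt T$ and $\epsilon_0\le\sqrt T$, where*
$$
T\ge\frac1{\epsilon^4}\left(\frac{D\sqrt{SA}}{1-\gamma}+\frac L{2\ell}\right)^4\left(\frac{4\ell S}\delta+2\delta\ell L^2+\frac{4\ell}{1-\gamma}\right)^2.\tag{7}
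$$
*Then $\Phi(\pi_{t^\star})-\min_{\pi\in\Pi}\Phi(\pi)\le\epsilon$. Moreover, $\min_{t<T}F(\pi_t)\le\frac1T\sum_{t<T}F(\pi_t)\le\epsilon$.*

The proof follows the value of
$$
M(\pi)=\min_{y\in\Pi}\Big\{F(y)+\frac\ell2\|y-\pi\|^2\Big\}.\tag{8}
$$
The penalty is chosen to equal the error bound in Lemma 3.1. As a result, each step lowers $M$ by at least $\alpha\ell(F-M)$, up to step-size and oracle errors. Lemma 3.2 shows that $F-M$ is large whenever $F$ is. We never need the minimizer in (8) to be unique or $M$ to be differentiable.

The argument also covers the non-rectangular cases of Kitamura et al. (2026). With known costs, as here, both of their sufficient conditions imply the hypothesis below.

**Proposition 3.4.** *Theorem 3.3 remains true if Assumption 2.1 is replaced by the following condition: every $\pi$ has a worst-case kernel $\bar p$ such that $q^{\pi,p}\le q^{\pi,\bar p}$ for all worst-case kernels $p$ of $\pi$.*

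## 4. Sharpening the Rate

Theorem 3.3 uses only the quadratic bound in Lemma 3.1. The intermediate bound is more useful when $y$ is close to $\pi$ and at least as good in every state, because the linearization error is then a fraction of the improvement itself. The next lemma shows that requiring improvement in every state costs nothing.

**Lemma 4.1 (Policy switching).** *Under Assumption 2.1, for all $\pi,y\in\Pi$ there is $z\in\Pi$ with $v^z\le\min\{v^\pi,v^y\}$ and $\|z-\pi\|\le\|y-\pi\|$.*

This leads to a bound of the form familiar from convex optimization.

**Theorem 4.2 (Sharp rate).** *Let Assumption 2.1 hold, and let $R=(1-\gamma)\rho_{\min}/(2\sqrt A)$. For every $\alpha>0$, the iterates of Algorithm 1 satisfy*
$$
\min_{t<T}F(\pi_t)\le32S\kappa^2\left(\frac1{\alpha T}+\frac{\alpha L^2+3\bar\epsilon}{R^2}\right).
$$
*For $\alpha=\delta/\sqrt T$ and $\epsilon_0\le\sqrt T$, the output satisfies $F(\pi_{t^\star})=\mathcal O(T^{-1/2})$.*

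Thus $\mathcal O(\epsilon^{-2})$ iterations suffice. The constant involves $\rho_{\min}$ as well as $D$, so this bound does not subsume (7).

## 5. Examples

Both examples have two actions, $\gamma=1/2$ and uniform $\rho$. Write $x_s=\pi_{s1}$ and regard $J$ as a function of these variables. A DRPG step replaces $x_s$ by $x_s-\frac\alpha2\,\partial J/\partial x_s$, clipped to $[0,1]$.

**Example 5.1 (Compactness is not enough).** This conclusion is due to Kitamura et al. (2026). We include an instance that works for every step size.

There are four states, of which 3 and 4 are absorbing and free of cost. A transition out of state 1 or 2 costs 0 if it ends in state 4, and 1 otherwise. Let $\mathcal P=\{p^1,p^2\}$, where from each $s\in\{1,2\}$:

- under $p^1$, action 1 leads to $s+1$ and action 2 leads to 4;
- under $p^2$, action 1 leads to 4 and action 2 leads to 3.

Then
$$
4J(\pi,p^1)=x_1+x_2+\tfrac12x_1x_2,\qquad 4J(\pi,p^2)=2-x_1-x_2.
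$$
Both expressions are symmetric, so iterates that start on the diagonal $x_1=x_2=x$ stay there. If $x\le2/5$, the second expression is at least $1.2$. If $x\ge2/5$, their average $1+x^2/4$ is at least $1.04$. Both equal 1 at $(1,0)$, so $F(\pi_t)\ge0.01$ for all $t$.

**Example 5.2 (The rate and the output rule).** There are three states, of which 2 and 3 are absorbing and free of cost. In state 1, nature chooses one successor $s'\in\{2,3\}$ for both actions. Action $a$ costs 1 if $s'=a+1$, and 0 otherwise. This ambiguity set is $s$-rectangular, and $\Phi(\pi)=\max\{x_1,1-x_1\}/3$.

Take $\alpha\le6$, use an exact oracle, and start from $x_1=\frac12+\frac\alpha{12}$. The iterates alternate between $\frac12\pm\frac\alpha{12}$, so $F(\pi_t)=\alpha/36$ for all $t$. For $\alpha=\delta/\sqrt T$, no bound that is uniform in $\pi_0$ can therefore improve on the order $T^{-1/2}$.

Now start from $x_1=1$, with $\epsilon_0=1/3$ and all later tolerances zero. The oracle may return $J(\pi_0,p_0)=0$, while every later value is at least $1/6$. Selecting the smallest $J(\pi_t,p_t)$, without adding $\epsilon_t$, then returns $\pi_0$, whose gap is $1/6$ for every $T$.

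## 6. Conclusion

Global convergence of DRPG on rectangular RMDPs follows from a linearization bound and one conservative policy improvement step. Adding policy switching gives the tight rate $T^{-1/2}$. We have not optimized the constant in that rate, and we do not know whether the rate holds under the condition of Proposition 3.4.

## References

- Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22, 2021.
- Chang, H. S., Givan, R., and Chong, E. K. P. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems*, 14, 2004.
- Daskalakis, C., Foster, D. J., and Golowich, N. Independent policy gradient methods for competitive reinforcement learning. *NeurIPS*, 2020.
- Davis, D. and Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29, 2019.
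- Ekeland, I. On the variational principle. *J. Math. Anal. Appl.*, 47, 1974.
- Fatkhullin, I., He, N., and Hu, Y. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.
- Grand-Clément, J., Si, N., and Wang, S. Dynamic programming-compatible uncertainty sets in robust Markov decision processes. arXiv:2411.08435, 2024.
- Iyengar, G. N. Robust dynamic programming. *Math. Oper. Res.*, 30, 2005.
- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Kitamura, T., Ghosh, A., Ayoub, A., Chu, T. D., and Szepesvári, C. Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.
- Li, M., Kuhn, D., and Sutter, T. Policy gradient algorithms for robust MDPs with non-rectangular uncertainty sets. arXiv:2305.19004, 2023.
- Lin, Z., Xue, C., Deng, Q., and Ye, Y. A single-loop robust policy gradient method for robust Markov decision processes. *ICML*, 2024.
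- Nilim, A. and El Ghaoui, L. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 53, 2005.
- Wang, Q., Ho, C. P., and Petrik, M. Policy gradient in robust MDPs with global convergence guarantee. *ICML*, 2023. arXiv:2212.10439.
- Wang, Q., Xu, S., Ho, C. P., and Petrik, M. Policy gradient for robust Markov decision processes. arXiv:2410.22114, 2024.
- Wiesemann, W., Kuhn, D., and Rustem, B. Robust Markov decision processes. *Math. Oper. Res.*, 38, 2013.

## A. Proofs of Section 3

**Proof of Lemma 3.1.** Write $w=w^{\pi,p}$ and $\tau=\max_s\|\pi_s-y_s\|_1\le\sqrt A\,\|\pi-y\|$. The vector $h=v^{\pi,p}-\mathcal T_{y,p}v^{\pi,p}$ has entries $h_s=\langle q^{\pi,p}_s,\pi_s-y_s\rangle$, and (2) gives $h=(I-\gamma P^{y,p})u$. By (4) and $w^\top(I-\gamma P^{\pi,p})=\rho^\top$,
$$
\langle\nabla_\pi J(\pi,p),\pi-y\rangle=w^\top h=\rho^\top u+\gamma w^\top(P^{\pi,p}-P^{y,p})u.
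$$
By (1), the last term is at most $\gamma\tau\|u\|_\infty/(1-\gamma)$ in absolute value. This is the first inequality. The second follows from $\|u\|_\infty\le\|h\|_\infty/(1-\gamma)\le\tau/(1-\gamma)^2$. ∎

**Proof of Lemma 3.2.** Let $v=v^\pi$, so that $\Phi(\pi)=\rho^\top v$. The entry $(\mathcal T_zv)_s$ is a continuous function of $z_s$ alone, so some policy $\bar\pi$ minimizes all entries at once. Put $b=v-\mathcal T_{\bar\pi}v\ge v-\mathcal T_\pi v=0$.

By Assumption 2.1, some kernel $\hat p$ has $\mathcal T_{\pi^\star,\hat p}v=\mathcal T_{\pi^\star}v\ge v-b$. Hence (3) and (1) give
$$
F(\pi)\le\rho^\top v-J(\pi^\star,\hat p)\le(w^{\pi^\star,\hat p})^\top b\le\kappa\rho^\top b.
$$
Let $y=(1-\kappa\theta)\pi+\kappa\theta\bar\pi$, so that $\|y-\pi\|^2\le2S\kappa^2\theta^2$. For every $p\in\mathcal P$,
$$
\mathcal T_{y,p}v=(1-\kappa\theta)\,\mathcal T_{\pi,p}v+\kappa\theta\,\mathcal T_{\bar\pi,p}v\le v-\kappa\theta b.
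$$
Applying (3) and (1) again gives $\Phi(\pi)-J(y,p)\ge\kappa\theta\,\rho^\top b\ge\theta F(\pi)$. Taking $p$ to be a worst-case kernel for $y$ completes the proof. ∎

**Proof of Theorem 3.3.** Taking $y=\pi^\star$ in (8) shows that $0\le M\le\ell S$. Let $y_t$ attain $M(\pi_t)$. Since the projection is nonexpansive and $\|g_t\|\le L$,
$$
M(\pi_{t+1})\le F(y_t)+\frac\ell2\|\pi_t-\alpha g_t-y_t\|^2\le M(\pi_t)-\alpha\ell\langle g_t,\pi_t-y_t\rangle+\frac{\alpha^2\ell L^2}2.
$$
Fix $\theta\in(0,1/\kappa]$. Lemma 3.1, the choice of $p_t$, and Lemma 3.2 give, in this order,
$$
\begin{aligned}
\langle g_t,\pi_t-y_t\rangle&\ge J(\pi_t,p_t)-J(y_t,p_t)-\tfrac\ell2\|\pi_t-y_t\|^2\\
&\ge F(\pi_t)-M(\pi_t)-\epsilon_t\\
&\ge\theta F(\pi_t)-\ell S\kappa^2\theta^2-\epsilon_t.
\end{aligned}
$$
Substituting and summing over $t<T$ yields
$$
\frac1T\sum_{t<T}F(\pi_t)\le\frac B\theta+\ell S\kappa^2\theta,\qquad B:=\frac S{\alpha T}+\frac{\alpha L^2}2+\bar\epsilon.\tag{9}
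$$

It remains to insert the constants. We may assume $\epsilon\le1/(1-\gamma)$, since $F\le1/(1-\gamma)$ everywhere. Set
$$
C=\kappa\sqrt{SA}+\frac L{2\ell},\qquad\theta=\frac\epsilon{2\ell C^2}.
$$
The AM–GM inequality and $A\ge2$ give $2\ell C^2\ge4\kappa\sqrt{SA}\,L\ge8\kappa\epsilon$. Hence $\theta\le1/(8\kappa)$ is admissible. The tolerances satisfy $\bar\epsilon\le1/((1-\gamma)\sqrt T)$, so (7) gives
$$
B\le\frac1{\sqrt T}\left(\frac S\delta+\frac{\delta L^2}2+\frac1{1-\gamma}\right)\le\frac{\epsilon^2}{4\ell C^2}=\frac{\epsilon\theta}2.
$$
Since $C^2\ge2S\kappa^2$, the bound in (9) is at most $\epsilon/2+\epsilon/4$. Finally, $\bar\epsilon\le B\le\epsilon/16$, so (6) gives $F(\pi_{t^\star})\le3\epsilon/4+\epsilon/16\le\epsilon$. ∎

If $\epsilon_0\le\epsilon/4$, selecting the smallest $J(\pi_t,p_t)$ also succeeds, because that iterate has gap at most $\min_tF(\pi_t)+\epsilon_0$.

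## B. Proofs of Section 4

**Proof of Lemma 4.1.** Let $u=\min\{v^\pi,v^y\}$. Set $z_s=y_s$ if $v^y_s<v^\pi_s$, and $z_s=\pi_s$ otherwise. The distance bound is immediate. In the first case, monotonicity gives $(\mathcal T_{z,p}u)_s\le(\mathcal T_{y,p}v^y)_s\le v^y_s=u_s$ for every $p$. The second case is the same with $\pi$ in place of $y$. By (2), $v^{z,p}\le u$ for every $p$, including the kernel with $v^{z,p}=v^z$. ∎

**Proof of Theorem 4.2.** Let $m=\min_{t<T}F(\pi_t)$, which we may assume is positive. Define
$$
\Psi(\pi)=\max_{y\in\Pi}\frac{R^2-\|y-\pi\|^2}{F(y)+m}\in\Big(0,\frac{R^2}m\Big].
$$
Any maximizer $y_t$ at $\pi_t$ has $\|y_t-\pi_t\|<R$. By Lemma 4.1, we can choose one with $v^{y_t}\le v^{\pi_t}$.

Write $u=v^{\pi_t,p_t}-v^{y_t,p_t}=u'-u''$, where $u'=v^{\pi_t}-v^{y_t,p_t}$ and $u''=v^{\pi_t}-v^{\pi_t,p_t}$. By (5) and the choice of $y_t$, both vectors are nonnegative. They satisfy $\rho^\top u'\ge F(\pi_t)-F(y_t)$ and $\rho^\top u''\le\epsilon_t$. By the choice of $R$, the error in Lemma 3.1 is at most $\frac12\rho_{\min}\|u\|_\infty\le\frac12\rho^\top(u'+u'')$. Therefore
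$$
2\langle g_t,\pi_t-y_t\rangle\ge\rho^\top u'-3\rho^\top u''\ge F(\pi_t)-F(y_t)-3\epsilon_t.
$$
Put $\lambda_t=(F(\pi_t)+m)/(F(y_t)+m)$. Using $y_t$ as a candidate in $\Psi(\pi_{t+1})$ gives
$$
\Psi(\pi_{t+1})-\Psi(\pi_t)\ge\frac{2\alpha\langle g_t,\pi_t-y_t\rangle-\alpha^2L^2}{F(y_t)+m}\ge\alpha(\lambda_t-1)-\frac{\alpha(3\epsilon_t+\alpha L^2)}m.\tag{10}
$$

Next, apply Lemma 3.2 at $\pi_t$ with $\theta=R^2/(8S\kappa^2)\le1/\kappa$. The resulting policy $y$ has $\|y-\pi_t\|^2\le R^2\theta/4$. Since $F(\pi_t)\ge m$, it also has $F(y)+m\le(1-\theta/2)(F(\pi_t)+m)$. Hence
$$
\frac{R^2}{F(y_t)+m}\ge\Psi(\pi_t)\ge\frac{R^2(1-\theta/4)}{(1-\theta/2)(F(\pi_t)+m)},
$$
so $\lambda_t\ge(1-\theta/4)/(1-\theta/2)\ge1+\theta/4$. Summing (10) over $t<T$ now yields
$$
\frac{R^2}m\ge\frac{\alpha T\theta}4-\frac{\alpha T(3\bar\epsilon+\alpha L^2)}m,
$$
which rearranges to the stated bound.

For the output, apply this bound to the iterations $\lfloor T/2\rfloor\le t<T$. The tolerances are nonincreasing, so on this range $\epsilon_t\le2\bar\epsilon=\mathcal O(T^{-1/2})$. The claim follows from (6). ∎

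## C. Discussion on Non-Rectangular Ambiguity Sets

**Proof of Proposition 3.4.** We only need a substitute for Lemma 3.2. We find a descent direction and then turn it into a finite step by a penalty argument in the style of Ekeland (1974).

Fix $\pi$ and let $v=v^{\pi,\bar p}$. Every worst-case kernel $p$ of $\pi$ has $v^{\pi,p}\le v$ and $\rho^\top v^{\pi,p}=\rho^\top v$, so $v^{\pi,p}=v$. Let $\bar\pi$ choose an action minimizing $q^{\pi,\bar p}_{sa}$ in each state, and put $b=v-\mathcal T_{\bar\pi,\bar p}v\ge0$. By (3) and (1),
$$
F(\pi)\le\rho^\top v-J(\pi^\star,\bar p)\le\kappa\rho^\top b.
$$
For every worst-case $p$, the hypothesis and (4) then give
$$
\langle\nabla_\pi J(\pi,p),\pi-\bar\pi\rangle\ge(w^{\pi,p})^\top b\ge F(\pi)/\kappa.
$$
Let $p_\eta$ be a worst-case kernel for $\pi_\eta=\pi+\eta(\bar\pi-\pi)$. Lemma 3.1, applied at $\pi_\eta$, gives
$$
F(\pi_\eta)-F(\pi)\le J(\pi_\eta,p_\eta)-J(\pi,p_\eta)\le\eta\langle\nabla_\pi J(\pi_\eta,p_\eta),\bar\pi-\pi\rangle+\ell S\eta^2.
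$$
As $\eta\downarrow0$, every limit point of $p_\eta$ is a worst-case kernel for $\pi$. By compactness and the continuity of the gradient,
$$
\limsup_{\eta\downarrow0}\frac{F(\pi_\eta)-F(\pi)}\eta\le-\frac{F(\pi)}\kappa.\tag{11}
$$

Now suppose $F(\pi)>0$ and $0<\theta\le1/8$. Put $\sigma=F(\pi)/(\kappa\sqrt{3S})$, and let $y$ minimize
$$
\max\{F(z),(1-\theta)F(\pi)\}+\sigma\|z-\pi\|
$$
over $z\in\Pi$. If $F(y)>(1-\theta)F(\pi)$, then (11) at $y$ gives a feasible direction in which the first term falls at rate at least $\frac78F(\pi)/\kappa$. The second term rises at rate at most $\sigma\sqrt{2S}=\sqrt{2/3}\,F(\pi)/\kappa$, which is smaller. This contradicts minimality, so $F(y)\le(1-\theta)F(\pi)$. Comparing with $z=\pi$ gives $\sigma\|y-\pi\|\le\theta F(\pi)$, that is, $\|y-\pi\|^2\le3S\kappa^2\theta^2$. If $F(\pi)=0$, take $y=\pi$.

Thus Lemma 3.2 holds for $\theta\le1/8$ with $3S$ in place of $2S$. In the proof of Theorem 3.3, this changes the term $\epsilon/4$ to $3\epsilon/8$. The final bound becomes $\epsilon/2+3\epsilon/8+\epsilon/16\le\epsilon$. ∎
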